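# KwikBucks Without Triangle Packing: A Short Analysis of Correlation Clustering with Weak and Strong Signals

Claude

*Autonomous unpublished manuscript*

## Abstract

The `KwikBucks` algorithm of Silwal et al. (2023) uses a cheap similarity signal to decide which pairs to send to an expensive one. From $t$ sampled vertices it builds a correlation clustering of expected cost $3\,\mathrm{OPT}+O(n^2/t)$ with few expensive queries. Its analysis imports two results with separate proofs: the 3-approximation guarantee of `KwikCluster`, and a bound on the edges that survive $t$ rounds. We give a short, self-contained proof of the full guarantee. Both terms of the cost follow from one observation: there is at most one round in which a fixed set of vertices loses its first member to a cluster. Applied to pairs, it gives the factor 3. Applied to single vertices, it gives the additive error.

## 1 Introduction

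When similarities come from a large model, evaluating them can cost far more than clustering them. Silwal et al. (2023) address this for *Correlation Clustering (CC)* by pairing the expensive model with a cheap one that proposes candidate neighbors. Their main theorem bounds both the clustering cost and the number of expensive queries of the resulting algorithm, `KwikBucks`.

The query bound is a direct count. The difficulty lies in the cost bound, which they derive from two earlier theorems. The factor 3 is due to Ailon et al. (2008), who construct a fractional packing of bad triangles (triples spanning exactly two edges). The additive error is due to Bonchi et al. (2013). As presented by García-Soriano et al. (2020), its proof derives and solves a quadratic recurrence for the density of the unclustered graph.

We replace both by a direct comparison with an optimal clustering. The mistakes that the algorithm shares with the optimum cost at most $\mathrm{OPT}$. To make any other mistake, a pivot must be an endpoint of a pair on which the optimum errs. A pair has two endpoints, and this leads to a further $2\,\mathrm{OPT}$. The lemma that bounds the charge to a pair also bounds the number of edges left at a vertex.

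Our contributions are as follows:

- A proof of Theorem 2.1 of Silwal et al. (2023) that uses no outside result. It covers sampling with and without replacement, and halves the last term of the query bound.
- A three-sentence lemma that yields both the multiplicative and the additive error, with no triangle packing, recurrence, convexity inequality, or coupling with a second algorithm.

### 1.1 Related Work

We list the closest works here and compare the proofs in Appendix A.

**Correlation clustering** was introduced by Bansal et al. (2004). The `KwikCluster` algorithm and its factor 3 are due to Ailon et al. (2008). Their analysis can also be run round by round, comparing two sums over triangles (Chawla et al., 2015). Recent work continues to use that form (Chakrabarty & Makarychev, 2023; Lolck et al., 2026). The idea of measuring the output against a reference clustering appears in Ailon & Liberty (2009).

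**Clustering under a query budget** by stopping `KwikCluster` early goes back to Bonchi et al. (2013). García-Soriano et al. (2020) give a streamlined analysis, and Bressan et al. (2019) prove a bound of the same form for a related algorithm. The two-oracle model, the algorithm studied here, and its guarantee all belong to Silwal et al. (2023).

**Random greedy independent sets** are the pivot sets of `KwikCluster`. Veldt (2024) adapts the argument of Ailon et al. to show that their complements are 2-approximate vertex covers in expectation. Dalirrooyfard et al. (2026) and McGregor (2026) simplify other analyses of this process, concerning recursive calls and matchings respectively.

### 1.2 Preliminaries and Notation

Let $G=(V,E)$ be a simple graph with $n$ vertices and $m$ edges, in which adjacent vertices are the similar ones. We write $\Gamma(v)$ for the set of neighbors of $v$, and $uv$ for the unordered pair $\{u,v\}$, whether or not it is an edge.

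**Definition 1.1** (Correlation Clustering). *A clustering is a partition of $V$. Its mistakes are the adjacent pairs it separates and the non-adjacent pairs it puts together. Its cost is the number of its mistakes, and $\mathrm{OPT}$ is the least cost of a clustering.*

**Definition 1.2** (Strong Oracle). *The query $\mathcal O_S(v,p)$ has a positive answer if $p\in\Gamma(v)$ and a negative answer otherwise.*

## 2 Theoretical Modelling and Analysis

As in Silwal et al. (2023), the weak oracle is free to call, misses no neighbor, and reports a limited number of non-neighbors.

**Assumption 2.1.** *There is a parameter $\gamma>0$ such that, for each vertex $v$, the weak oracle returns a fixed set $\mathcal O_W^\gamma(v)\supseteq\Gamma(v)$ of size at most $(1+\gamma)|\Gamma(v)|$.*

Algorithm 1 restates `KwikBucks`, with the weak filter folded into `FirstNeighbor`. As in the original analysis, the algorithm runs to completion without being cut off by its budget, and both guarantees are in expectation.

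---

**Algorithm 1** `KwikBucks` (Silwal et al., 2023)

**Require:** A sample size $t\ge1$.

1. Draw $v_1,\dots,v_t$ uniformly from $V$, either with replacement or (if $t\le n$) without.
2. `GetPivots`: Set $P\leftarrow\{v_1\}$. For $i=2,\dots,t$, if `FirstNeighbor`$(v_i,P)$ finds nothing, set $P\leftarrow P\cup\{v_i\}$.
3. `AssignToClusters`: Open a cluster for each pivot in $P$. Put each $v\notin P$ in the cluster of `FirstNeighbor`$(v,P)$, or in a singleton cluster if nothing is found.

`FirstNeighbor`$(v,P)$: Query $\mathcal O_S(v,p)$ for the vertices $p\in\mathcal O_W^\gamma(v)\cap P$, in the order they first entered $P$. At the first positive answer, stop and return $p$.

---

**Theorem 2.1.** *Under Assumption 2.1, the expected number of queries that* `KwikBucks` *makes to $\mathcal O_S$ is at most*
$$n+t+\frac{2\gamma tm}{n}+\frac{\gamma t^2m}{n^2},$$
*and the expected cost of its clustering is at most $3\,\mathrm{OPT}+n^2/(2t)$.*

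*Proof Sketch.* Each call to `FirstNeighbor` gets at most one positive answer. A negative answer requires one of the at most $2\gamma m$ errors of the weak oracle to point to a sampled vertex.

For the cost, reveal the sample one vertex at a time. Suppose that a set $S$ is entirely unclustered and has $d$ unclustered neighbors, and that each unclustered vertex is drawn next with probability $q$. With probability $qd$ one of these neighbors is drawn and takes a vertex from $S$. A first loss happens only once, so the values $qd$ sum to at most 1 in expectation.

If $S$ is a mistake of the optimum, we charge it $d$ when one of its endpoints is drawn. This has probability $2q$, so its expected total charge is at most 2. If $S$ is a single vertex, each edge left at it in the end contributes to $d$ in all $t$ rounds. Since $q\ge 1/n$, at most $n/t$ such edges are expected. Appendix B contains the complete proof. $\square$

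When $t=n$ and sampling is without replacement, no vertex is left over, and the same proof gives the bound $3\,\mathrm{OPT}$ for `KwikCluster`. For constant $t$ we recover the corollary of Silwal et al. (2023).

**Corollary 2.2.** *Let $\bar d=2m/n$ and $1/n<\varepsilon\le1$. Under Assumption 2.1, expected cost at most $3\,\mathrm{OPT}+\varepsilon n^2$ is attainable with at most $n+3\gamma\bar d/\varepsilon$ expected queries to $\mathcal O_S$.*

## 3 Conclusion

The expected cost of `KwikBucks` has three parts: at most $\mathrm{OPT}$ for mistakes shared with the optimum, at most $2\,\mathrm{OPT}$ for pivoting at an endpoint of an optimal mistake, and at most $n^2/(2t)$ for stopping early. The first bound is immediate, and the other two are the same lemma for sets of size two and one.

## A Additional Related Works

The simplest complete earlier proof of the cost bound that we know combines Ailon et al. (2008) with Section 3.1 of García-Soriano et al. (2020). The table compares its steps with ours.

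| Task | Earlier proof | This proof |
|---|---|---|
| Factor 3 | Weight the bad triangles, use the symmetry of their three vertices, verify a packing, and bound the packing by $\mathrm{OPT}$ | Charge an optimal mistake at the pivot, and apply Lemma B.2 to it |
| Surviving edges | Bound the edges lost in a round by Cauchy–Schwarz, obtain a quadratic recurrence by Jensen's inequality, and solve it by induction | Apply Lemma B.2 to each vertex |
| Combining them | Couple the stopped run with a complete run and with a run that samples with replacement | Add the two bounds |

Several ingredients have precedents. The disjoint events in Lemma B.2 underlie the packing constraints of Ailon et al. (2008) for pairs and of Veldt (2024) for single vertices. As we recall it, the supplementary material of Bressan et al. (2019) also bounds surviving edges by comparing residual degrees with the number of vertices removed per round, so we do not claim that idea. Their proof uses triangle packing for the factor 3. Lemma B.1 is the count of Silwal et al. (2023), arranged by pairs rather than by vertices.

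What we have not seen elsewhere is the direct charge in Lemma B.3, which lets one estimate handle both error terms. The triple $p,u,v$ in that proof is a bad triangle, but such triangles never have to be classified, weighted, or packed.

## B Omitted Proofs of Section 2

**Lemma B.1.** *The expected number of strong queries is at most $n+t+2\gamma tm/n+\gamma t^2m/n^2$.*

*Proof.* There are at most $n+t$ calls to `FirstNeighbor`, each with at most one positive answer. A negative answer comes from an ordered pair $(v,p)$ with $p\in\mathcal O_W^\gamma(v)\setminus\Gamma(v)$. There are at most $\sum_v\gamma|\Gamma(v)|=2\gamma m$ such pairs. Fix one.

`AssignToClusters` queries it at most once, and only if $p$ was sampled, which has probability at most $t/n$. `GetPivots` queries it at most once for each pair of indices $j<i$ with $(v_j,v_i)=(p,v)$. The expected number of these index pairs is $\binom t2/n^2$ with replacement and at most $\binom t2/(n(n-1))$ without. Both are at most $t^2/(2n^2)$, the latter because $t\le n$. Hence at most $2\gamma m\,\big(t/n+t^2/(2n^2)\big)$ negative answers are expected. $\square$

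We turn to the cost. The weak oracle misses no neighbor, so `FirstNeighbor` returns the earliest adjacent pivot whenever there is one. The output can therefore be described in rounds, where $U_i$ is the set of vertices unclustered before round $i$:

> Start with $U_1=V$. In round $i=1,\dots,t$, if $v_i\in U_i$, then $v_i$ is a pivot, and it leaves together with its neighbors in $U_i$ as one cluster. Otherwise nothing happens. The vertices of $U_{t+1}$ end as singletons.

No vertex of $U_i$ is among $v_1,\dots,v_{i-1}$. So, given these samples, each vertex of $U_i$ equals $v_i$ with probability $q_i$, where $q_i=1/n$ with replacement and $q_i=1/(n-i+1)$ without. In both cases $q_i\ge1/n$.

For $S\subseteq V$, define
$$D_i(S)=\begin{cases}\{v\in U_i: v\text{ has a neighbor in }S\}&\text{if }S\subseteq U_i,\\ \emptyset&\text{otherwise.}\end{cases}$$
This set is determined by $v_1,\dots,v_{i-1}$.

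**Lemma B.2.** *For every $S\subseteq V$, we have $\sum_{i=1}^t q_i\,\mathbb E|D_i(S)|\le1$.*

*Proof.* The $i$th term is the probability of the event $v_i\in D_i(S)$. When this event occurs, round $i$ clusters a vertex of $S$, so $D_j(S)=\emptyset$ for all $j>i$. The $t$ events are therefore disjoint. $\square$

**Lemma B.3.** *The expected cost is at most $3\,\mathrm{OPT}+n^2/(2t)$.*

*Proof.* Fix an optimal clustering and let $F$ be its set of mistakes, so $|F|=\mathrm{OPT}$. Among the algorithm's mistakes outside $F$, let $X$ count those contained in $U_{t+1}$ and let $Y$ count the rest. The cost is at most $\mathrm{OPT}+X+Y$.

*Bounding $X$.* A mistake $uv$ between two singletons is an edge. If it lies in $U_{t+1}$, then $u\in D_i(\{v\})$ and $v\in D_i(\{u\})$ in all $t$ rounds. By Lemma B.2 and $q_i\ge1/n$,
$$2t\,\mathbb E[X]\le\sum_{v\in V}\sum_{i=1}^t\mathbb E|D_i(\{v\})|\le n^2.$$

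*Bounding $Y$.* Take a mistake $uv$ counted by $Y$. Let $i$ be the first round that clusters $u$ or $v$, and let $p=v_i$. Thus $p,u,v\in U_i$, and at least one of $u,v$ is in the cluster of $p$. The algorithm makes no mistake between $p$ and another vertex of $U_i$, so $p\notin\{u,v\}$.

One of $pu,pv$ lies in $F$. Otherwise both clusterings are correct on these two pairs, so they put the same nonempty subset of $\{u,v\}$ with $p$. That subset determines whether $u$ and $v$ are together, which would give $uv\in F$. Name the two vertices so that $pu\in F$.

Next, $v$ is adjacent to $p$ or to $u$. Otherwise $v$ is outside the cluster of $p$, so $u$ is inside it, and the non-adjacent pair $uv$ is correctly separated. Hence $v\in D_i(pu)$.

The mistake is thus specified by a round $i$, a pair $f\in F$ containing $v_i$ (whose other endpoint is $u$), and a vertex $v\in D_i(f)$. It follows that
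$$Y\le\sum_{f\in F}\sum_{i=1}^t\mathbf 1[v_i\in f]\,|D_i(f)|.$$
Condition on $v_1,\dots,v_{i-1}$. If $D_i(f)$ is nonempty, then both endpoints of $f$ are in $U_i$, so $v_i\in f$ with probability $2q_i$. By Lemma B.2,
$$\mathbb E[Y]\le\sum_{f\in F}\sum_{i=1}^t2q_i\,\mathbb E|D_i(f)|\le2\,\mathrm{OPT}.\qquad\square$$

*Proof of Theorem 2.1.* Lemma B.1 is the query bound and Lemma B.3 is the cost bound. $\square$

*Proof of Corollary 2.2.* Take $t=\lceil1/\varepsilon\rceil\le\min\{n,2/\varepsilon\}$ and store answers so that no query is repeated. Lemma B.3 gives the cost. A call to `FirstNeighbor` for $v$ can get a positive answer only from the earliest pivot adjacent to $v$, so there are now at most $n$ positive answers. By the proof of Lemma B.1, the expected number of negative answers is at most $\gamma\bar d\,t\,(1+t/(2n))\le3\gamma\bar d/\varepsilon$. $\square$
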